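# The Cost of Splitting the Spectrum in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Users that share a frequency-flat band can instead be assigned to $K\ge2$ equal sub-bands, one sub-band each. Ideally, this multiplies every signal-to-interference-plus-noise ratio (SINR) by $K$. We ask how much of this gain can be guaranteed to all users at once, for arbitrary channel gains, without violating power budget or interference temperature constraints. With fixed powers, a factor of 2 may be lost, and 2 is the best previously known guarantee. We show that power control changes the answer. Under a single constraint of either type, nothing is lost. Under any number of power budget constraints, the loss is at most $1.7632\ldots$, the root of $\lambda\ln\lambda=1$, and some loss can be unavoidable (at least $1.0938$ for even $K$). With interference temperature constraints, the worst-case loss is exactly 2 for even $K$. The assignments are built from the dual network, in which all links are reversed. For power budget constraints, we give algorithms that attain the upper bounds to within $1+\epsilon$ after a number of reassignments that does not depend on the channel gains.**

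***Index Terms*—Spectrum allocation, power control, network duality, interference temperature, signal strengthening.**

## I. Introduction

Zheng and Tan [1] describe the SINRs that a cognitive radio network can support by a single number, the *interference load*. It is the largest of several spectral radii, one for each power budget and each interference temperature constraint. They minimize this load over SINR assignments on one shared band, using gradients computed from the transmit powers of the network and of its link-reversed dual.

Dividing the band is another way to lower the load. A user confined to one of $K$ sub-bands receives $1/K$ of the noise and, ideally, $1/K$ of the interference. Its SINR then grows by a factor of $K$, which repays the processing gain that it gives up. Can all users be repaid at once, within the same constraints?

There are two obstacles. First, interference is not reciprocal, so the sub-band that suits a user may be the one on which it does the most harm. Second, a user that compensates for a crowded sub-band by raising its power passes the problem to its neighbors, and these increases accumulate.

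The closest earlier work keeps the powers fixed. The signal strengthening lemma of Halldórsson and Wattenhofer [2] reduces interference by a factor of $t$ using $\lceil2t\rceil^2$ classes. Bang-Jensen and Halldórsson [3] lower this to $\lceil 2t\rceil$ classes. Such lemmas are also the standard tool when powers may be chosen, e.g., in [4]. The underlying fact is due to Ball (see [5], [6]): the indices of a nonnegative matrix with zero diagonal and row sums at most one can be split into $K$ classes so that all within-class row sums are at most $2/K$. Girão, Kittipassorn and Popielarz [7] and Knox and Šámal [8] give list versions and note that regular tournaments make $2/K$ optimal for even $K$.

For *symmetric* matrices, the factor 2 disappears. This follows from the exchange argument of Lovász [9], and Berman, Halpern, Kaftal and Weiss [10] prove the corresponding bound for the spectral norm. A separate line of work [11], [12] compares frequency division with sharing in terms of Shannon rates, under conditions on the cross gains.

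We make no symmetry or geometric assumption, and we use power control to get below the factor 2. Our contributions are the following.

- Under one constraint, some assignment multiplies every SINR by exactly $K$. Consequently, the spectral radius of any nonnegative matrix with zero diagonal can be divided by $K$ with $K$ classes, which is optimal.
- With no user raising its power, every SINR can be multiplied by $K/1.7633$. Each user lowers its power exponentially in the interference that it measures in the dual network.
- Interference temperature constraints restore the worst-case factor 2 when $K$ is even. The guarantee improves toward $1.7632\ldots$ when every receiver is dominated by interference.
- For power budget constraints, local reassignment attains these guarantees to within $1+\epsilon$ in $O(KL/\epsilon^2)$ moves for $L$ users.

In the language of signal strengthening, $\lceil t\rceil$ time slots suffice under a total average power budget, and $\lceil1.7633\,t\rceil$ slots suffice under individual average power budgets. We do not determine the exact worst case for several power budgets, or for interference temperature constraints when $K$ is odd.

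Section II gives the model. Section III defines the splitting loss and states the main theorem. Section IV constructs the assignments, Section V works through an example, and Section VI concludes. Proofs are deferred to the Appendix.

We write $\rho(\cdot)$ for the spectral radius, $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector and $\mathbf e_l$ for a coordinate vector. Inequalities and square roots of vectors are entrywise. We use the Perron–Frobenius theorem [13] and the subinvariance property: if $\mathbf M\ge0$, $\mathbf y>\mathbf 0$ and $\mathbf{My}\le\lambda\mathbf y$, then $\rho(\mathbf M)\le\lambda$. Throughout,

$$\lambda_0=1.7632\ldots\ \text{ solves }\ \lambda_0\ln\lambda_0=1,\qquad \theta=\frac{K}{\lceil K/2\rceil}.$$

Thus $\theta=2$ for even $K$, and $\theta=2K/(K+1)$ for odd $K$.

## II. System Model

We follow the model of [1]. There are $L\ge2$ users, each a transmitter–receiver pair. The cross gains form an irreducible nonnegative matrix $\mathbf F$ with zero diagonal, where $F_{lk}$ is the gain from transmitter $k$ to receiver $l$. The vector $\mathbf v>\mathbf 0$ holds the reciprocals of the direct gains, and $\mathbf n>\mathbf 0$ holds the noise powers. A power vector $\mathbf p$ produces the interference temperatures

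$$\mathbf q(\mathbf p)=\operatorname{diag}(\mathbf v)(\mathbf{Fp}+\mathbf n), \tag{1}$$

and the SINR of user $l$ is $p_l/q_l(\mathbf p)$. The network has finitely many constraints of the two types

$$\mathbf w_j^\top\mathbf p\le\bar p_j,\qquad q_l(\mathbf p)\le\bar q_l, \tag{2}$$

where $\mathbf w_j\ge\mathbf 0$ is nonzero, $\bar p_j>0$ and $\bar q_l>n_lv_l$. The second type may be imposed on any subset of the users.

Now divide the band into $K\ge2$ equal sub-bands. An *assignment* is a map $\sigma:\{1,\ldots,L\}\to\{1,\ldots,K\}$. For any $L\times L$ matrix $\mathbf M$, define

$$M^\sigma_{lk}=\begin{cases}KM_{lk},&\sigma(l)=\sigma(k),\\0,&\text{otherwise.}\end{cases} \tag{3}$$

Let $\mathbf q^\sigma(\mathbf p)$ be given by (1) with $\mathbf F^\sigma$ in place of $\mathbf F$. The SINR of user $l$ on its sub-band is

$$\frac{p_l}{v_l\big(\sum_{k:\sigma(k)=\sigma(l)}F_{lk}p_k+n_l/K\big)}=K\,\frac{p_l}{q^\sigma_l(\mathbf p)}. \tag{4}$$

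Interference temperature is a quantity per unit bandwidth. Its value on the sub-band of user $l$ is $q^\sigma_l$, so the split network obeys (2) with $\mathbf q^\sigma$ in place of $\mathbf q$. The same formulas describe $K$ time slots, with $\mathbf p$ the average power.

A vector $\mathbf p>\mathbf 0$ *achieves* $\boldsymbol\gamma>\mathbf 0$ if $\mathbf p\ge\boldsymbol\gamma\circ\mathbf q(\mathbf p)$. It *achieves $\boldsymbol\gamma$ under $\sigma$* if $\mathbf p\ge\boldsymbol\gamma\circ\mathbf q^\sigma(\mathbf p)$, which by (4) means that the actual SINRs are at least $K\boldsymbol\gamma$. We thus compare the two networks at equal SINR after processing gain. We make no claim about Shannon rates.

Call $\boldsymbol\gamma$ *supportable* if $\rho(\operatorname{diag}(\boldsymbol\gamma\circ\mathbf v)\mathbf F)<1$. It is standard that this holds exactly when some power vector achieves $\boldsymbol\gamma$. The entrywise smallest such vector is

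$$\mathbf p(\boldsymbol\gamma)=\big(\mathbf I-\operatorname{diag}(\boldsymbol\gamma\circ\mathbf v)\mathbf F\big)^{-1}\operatorname{diag}(\boldsymbol\gamma\circ\mathbf v)\mathbf n, \tag{5}$$

and it meets every target with equality. The same statements hold for $\mathbf F^\sigma$.

## III. Splitting Loss

Let $\mathcal R$ be the set of $\boldsymbol\gamma$ that can be achieved subject to (2), and let $\mathcal R^\sigma$ be the corresponding set under $\sigma$. The interference load of [1] is $\Lambda(\boldsymbol\gamma)=\inf\{\lambda>0:\boldsymbol\gamma/\lambda\in\mathcal R\}$. Define $\Lambda^\sigma$ from $\mathcal R^\sigma$ in the same way.

*Definition 1:* The *splitting loss* of a network is

$$\sup_{\boldsymbol\gamma>\mathbf 0}\ \min_\sigma\ \frac{\Lambda^\sigma(\boldsymbol\gamma)}{\Lambda(\boldsymbol\gamma)}. \tag{6}$$

Equivalently, it is the infimum of the numbers $c$ such that every $\boldsymbol\gamma\in\mathcal R$ has an assignment $\sigma$ with $\boldsymbol\gamma/c\in\mathcal R^\sigma$.

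This one number controls every nondecreasing utility $U$. If $\boldsymbol\gamma^\star$ is optimal on the shared band, then the split network attains $U(\boldsymbol\gamma^\star/c)$ for any such $c$.

Let $c_{\rm one}$, $c_{\rm pow}$ and $c_{\rm all}$ be the suprema of the splitting loss over networks of all sizes with, respectively, a single constraint, power budget constraints only, and arbitrary constraints (2).

*Theorem 1:* For every $K\ge2$,

$$c_{\rm one}=1,\qquad 1<\frac{\theta}{2\sqrt\theta-1}\le c_{\rm pow}\le\lambda_0,\qquad\theta\le c_{\rm all}\le2.$$

In particular, for even $K$,

$$c_{\rm one}=1<1.0938<c_{\rm pow}<1.7633<c_{\rm all}=2.$$

The inequality $c_{\rm all}\le2$ also follows from Ball's lemma, and the lower bounds use the tournaments of [7], [8]. The main new statements are $c_{\rm one}=1$ and $c_{\rm pow}\le\lambda_0$.

To prove them, we measure everything relative to the operating point on the shared band. From now on, $\boldsymbol\gamma$ is supportable, $\mathbf p=\mathbf p(\boldsymbol\gamma)$ and $\mathbf q=\mathbf q(\mathbf p)$. Put

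$$A_{lk}=\frac{v_lF_{lk}p_k}{q_l},\qquad\mathbf r=\mathbf{A1},\qquad\mathbf u=\mathbf 1-\mathbf r. \tag{7}$$

Here $r_l>0$ and $u_l=v_ln_l/q_l>0$ are the shares of $q_l$ due to interference and to noise. The matrix $\mathbf A$ is diagonally similar to $\operatorname{diag}(\boldsymbol\gamma\circ\mathbf v)\mathbf F$. For $\mathbf z>\mathbf 0$,

$$\mathbf q^\sigma(\mathbf z\circ\mathbf p)=\mathbf q\circ(\mathbf A^\sigma\mathbf z+\mathbf u). \tag{8}$$

Hence $\mathbf z\circ\mathbf p$ achieves $\boldsymbol\gamma/\lambda$ under $\sigma$ if and only if

$$\mathbf A^\sigma\mathbf z+\mathbf u\le\lambda\mathbf z. \tag{9}$$

## IV. Network Duality and Sub-Band Assignment

### A. A Single Constraint

Fix a nonzero $\mathbf w\ge\mathbf 0$. The dual network of [1] reverses all links and takes $\mathbf w$ as its noise. Its power vector $\mathbf s$ solves

$$\mathbf s=\operatorname{diag}(\boldsymbol\gamma\circ\mathbf v)(\mathbf F^\top\mathbf s+\mathbf w), \tag{10}$$

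and it is positive because $\mathbf F$ is irreducible. Set $g_l=p_ls_l/(\gamma_lv_l)$. These are the primal–dual products that serve as a gradient in [1]. Since $g_kA_{kl}=s_kF_{kl}p_l$, we have

$$\mathbf A^\top\mathbf g+\mathbf w\circ\mathbf p=\mathbf g,\qquad\mathbf g^\top\mathbf u=\mathbf w^\top\mathbf p. \tag{11}$$

The second identity follows by summing the entries of the first.

We use $\mathbf g$ to symmetrize the network, as in the additive reversibilization of a Markov chain [14]. Define

$$H_{lk}=\frac{g_lA_{lk}+g_kA_{kl}}{2\sqrt{g_lg_k}},\qquad d_l=\frac12\Big(u_l+\frac{w_lp_l}{g_l}\Big). \tag{12}$$

By (7) and (11),

$$(\mathbf H+\operatorname{diag}(\mathbf d))\sqrt{\mathbf g}=\sqrt{\mathbf g}. \tag{13}$$

The next lemma shows that this symmetric matrix controls both the supportability and the power consumption of the original network after splitting.

*Lemma 1:* If $\rho(\mathbf H^\sigma+\operatorname{diag}(\mathbf d))\le\lambda$, then some $\mathbf p'$ achieves $\boldsymbol\gamma/\lambda$ under $\sigma$, with equality in every target, and satisfies

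$$\sum_{l}w_l\frac{(p'_l)^2}{p_l}\le\mathbf w^\top\mathbf p. \tag{14}$$

In particular, $\mathbf w^\top\mathbf p'\le\mathbf w^\top\mathbf p$.

*Theorem 2:* For every supportable $\boldsymbol\gamma$ and every nonzero $\mathbf w\ge\mathbf 0$, there are $\sigma$ and $\mathbf p'$ such that $\mathbf p'$ achieves $\boldsymbol\gamma$ under $\sigma$ with equality, (14) holds, and $\mathbf w^\top\mathbf p'\le\mathbf w^\top\mathbf p$.

*Remark 1:* The choice $\mathbf w=\mathbf e_j$ covers a single interference temperature constraint, because $q_j^\sigma(\mathbf p')=p'_j/\gamma_j\le q_j$.

Theorem 2 has two consequences. The first extends the bound of [10] to nonsymmetric matrices, with the spectral radius in place of the norm.

*Corollary 1:* The indices of any nonnegative matrix $\mathbf M$ with zero diagonal can be split into at most $K$ classes so that each class induces a principal submatrix of spectral radius at most $\rho(\mathbf M)/K$. The constant $1/K$ cannot be lowered.

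The second says that frequency hopping removes the loss if the constraints need only hold on average.

*Corollary 2:* For every $\boldsymbol\gamma\in\mathcal R$, there is a schedule of at most $L+1$ assignments, each with its own power vector, such that $\boldsymbol\gamma$ is achieved in every hop and all constraints (2) hold on time average.

### B. Power Budget Constraints

Theorem 2 allows some users to raise their power while others lower theirs. To respect an arbitrary family of budgets, we need $\mathbf z\le\mathbf 1$ in (9).

For any weights $\mathbf g>\mathbf 0$ and any $\lambda>0$, define

$$o_l(\sigma)=\frac{((\mathbf A^\sigma)^\top\mathbf g)_l}{g_l},\qquad z_l(\sigma)=e^{-o_l(\sigma)/\lambda}. \tag{15}$$

The quantity $o_l$ is the weighted harm that user $l$ does on its own sub-band. It is a version of the *spillage* of [15]. Under the power rule (15), a user that does more harm transmits more quietly. We choose the assignment to maximize

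$$\Psi(\sigma)=\lambda\sum_lg_lz_l(\sigma). \tag{16}$$

*Lemma 2:* Let $\kappa_l=(\mathbf A^\top\mathbf g)_l/g_l$. If $\sigma$ maximizes $\Psi$, then $\mathbf z=\mathbf z(\sigma)\in(0,1]^L$ satisfies

$$(\mathbf A^\sigma\mathbf z)_l-\lambda z_l\le r_l-\lambda e^{-\kappa_l/\lambda},\qquad l=1,\ldots,L. \tag{17}$$

Taking $\mathbf g$ to be the Perron left eigenvector of $\mathbf A$ gives the following result.

*Theorem 3:* Let $\boldsymbol\gamma$ be supportable, and let $\lambda\in(1,\lambda_0)$ solve

$$\lambda\ln\lambda=\rho(\operatorname{diag}(\boldsymbol\gamma\circ\mathbf v)\mathbf F).$$

Then some $\mathbf p'\le\mathbf p$ achieves $\boldsymbol\gamma/\lambda$ under some assignment.

*Remark 2:* Write $\rho$ for the spectral radius in Theorem 3. As $\rho\to0$, we have $\lambda=1+\rho+O(\rho^2)$. For even $K$, the network in Appendix F requires a factor of $1+\rho+O(\rho^2)$ as well. The bound is therefore sharp to first order for these $K$.

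### C. Interference Temperature Constraints

An interference temperature constraint close to the noise level is harder to meet. Each interferer needs a minimum power to overcome its own noise, so power control has little room to act. A different choice of $\mathbf g$ in Lemma 2 quantifies this.

*Theorem 4:* Let $\boldsymbol\gamma$ be supportable, let $r_{\min}=\min_lr_l$, and let $\mu\ge1$ satisfy

$$\mu e^{-r_{\min}/\mu}\ge r_{\min}+\mu(1-r_{\min}). \tag{18}$$

Then there are $\sigma$ and $\mathbf p'\le\mathbf p/\mu$ such that $\mathbf p'$ achieves $\boldsymbol\gamma/\mu$ under $\sigma$ and $\mathbf q^\sigma(\mathbf p')\le\mathbf q$. Condition (18) always holds for some $\mu<2$. It holds for any fixed $\mu>\lambda_0$ once $r_{\min}$ is close enough to 1.

*Remark 3:* Theorems 2–4 extend to fragmented spectrum, in the spirit of [6]–[8]. Let sub-band $i$ have width $b_i$ relative to the shared band, and restrict each user to its own list of sub-bands with total width at least one. Replace $K$ by $1/b_i$ on sub-band $i$ in (3). In the proofs, average over a user's list with weights proportional to $b_i$. The averages below then become upper bounds, which is all that is used.

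### D. Assignment Algorithms

The existence proofs use a local search whose weights may span many orders of magnitude. We bound its running time by replacing these weights with resolvents. Fix $\epsilon\in(0,1]$, and start each algorithm from any assignment.

*Algorithm 1 (Single Power Budget):*

1) Form $\mathbf H$ and $\mathbf d$ from (12), and compute $\mathbf y=\big((1+\epsilon)\mathbf I-\mathbf H-\operatorname{diag}(\mathbf d)\big)^{-1}\mathbf 1$.
2) While some user $l$ has $(\mathbf H^\sigma\mathbf y)_l>(\mathbf{Hy})_l+1$, move it to a sub-band $i$ that minimizes $\sum_{k:\sigma(k)=i}H_{lk}y_k$.
3) Output $\sigma$ and the smallest power vector that achieves $\boldsymbol\gamma/(1+\epsilon)$ under $\sigma$.

The second algorithm uses the interference and the spillage that user $l$ would have on sub-band $i$:

$$a_{li}=K\sum_{k:\sigma(k)=i}A_{lk}z_k(\sigma),\qquad o_{li}=\frac K{g_l}\sum_{k:\sigma(k)=i}g_kA_{kl}. \tag{19}$$

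*Algorithm 2 (Any Number of Power Budgets):*

1) Set $\lambda=(1+\epsilon)\lambda_0$ and $\mathbf g=\big((1+\epsilon)\mathbf I-\mathbf A^\top\big)^{-1}\mathbf 1$.
2) Let every user $l$ transmit with power $z_l(\sigma)p_l$, with $z_l(\sigma)$ given by (15).
3) If some user $l$ misses its target $\gamma_l/\lambda$, move it to a sub-band $i$ that minimizes $a_{li}-\lambda e^{-o_{li}/\lambda}$, and return to Step 2. Otherwise stop.

*Theorem 5:* Let $\boldsymbol\gamma$ be supportable. Algorithm 1 stops after at most $KL/\epsilon^2$ moves and achieves $\boldsymbol\gamma/(1+\epsilon)$ with $\mathbf w^\top\mathbf p'\le\mathbf w^\top\mathbf p$. Algorithm 2 stops after at most $8L/\epsilon^2$ moves and achieves $\boldsymbol\gamma/((1+\epsilon)\lambda_0)$ with $\mathbf p'\le\mathbf p$.

*Remark 4:* Apart from letting one user move at a time, Algorithm 2 needs only local measurements. Its weights are $g_l=q_ls_l/v_l$, where $\mathbf s$ is the dual power vector for the targets $\boldsymbol\gamma/(1+\epsilon)$ and the dual noise $w_l=1/p_l$. Up to factors known to user $l$, the quantities $a_{li}$ and $o_{li}$ are the interference that it receives on sub-band $i$ in the primal and dual networks.

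## V. Numerical Examples

Take $K=2$, $L=3$ and $\mathbf v=\mathbf n=\boldsymbol\gamma=\mathbf 1$. Let $F_{12}=F_{23}=F_{31}=r$, with all other cross gains zero. On the shared band, $p_l=q_l=1/(1-r)$. Two users must share a sub-band, so by symmetry it is best to put users 1 and 2 together and user 3 alone. The smallest power vector that achieves $\mathbf 1/c$ is then

$$\mathbf p'=\Big(\frac1c+\frac{2r}{c^2},\ \frac1c,\ \frac1c\Big).$$

First let $r=1/4$, so that $p_l=q_l=4/3$.

- With a total budget of 4, the choice $c=1$ uses a total power of $3.5$, in agreement with Theorem 2.
- With individual budgets of $4/3$, the smallest feasible factor is $c=(3+\sqrt{33})/8\approx1.093$. Theorem 3 guarantees about $1.226$.
- With interference temperature limits of $4/3$, the smallest feasible factor is $c=3/2$.
- Hopping equally among the three rotations of the assignment achieves $c=1$. Every user then has average power and average interference temperature $7/6$.

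Next let $r=9/10$, so that $p_l=10$. If the powers stay fixed, user 1 loses a factor of $1.9$. With power control, $\mathbf p'=(2.8,1,1)$ meets all targets in full.

## VI. Conclusion

We compared the interference load of a shared band with that of the best assignment to $K$ sub-bands. Splitting costs nothing under a single constraint and less than $2.47$ dB under any family of power budgets. Under interference temperature constraints, its worst-case cost is a factor of 2 for even $K$. In each case, the assignment is guided by measurements in a dual network.

The exact value of $c_{\rm pow}$ remains open. So does the value of $c_{\rm all}$ for odd $K$, where our bounds leave the same parity gap as the majority colouring bounds of [7], [8].

## Appendix

### A. Proof of Lemma 1

The matrix $\mathbf H^\sigma+\operatorname{diag}(\mathbf d)$ is symmetric, so its quadratic form is at most $\lambda$ times the squared Euclidean norm. Evaluating it at $\sqrt{\mathbf g}\circ\mathbf z$ gives, for every real vector $\mathbf z$,

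$$\sum_lg_lz_l\,(\lambda\mathbf z-\mathbf A^\sigma\mathbf z)_l\ge\sum_ld_lg_lz_l^2. \tag{20}$$

First let $\mathbf z$ be a nonnegative eigenvector of $\mathbf A^\sigma$ for the eigenvalue $\rho(\mathbf A^\sigma)$. Since $\mathbf d>\mathbf 0$, (20) gives $\rho(\mathbf A^\sigma)<\lambda$.

We may therefore take $\mathbf z=(\lambda\mathbf I-\mathbf A^\sigma)^{-1}\mathbf u$. This vector is positive and satisfies (9) with equality. For this choice, (20) reads

$$2\sum_lg_lu_lz_l\ge\sum_l(g_lu_l+w_lp_l)z_l^2.$$

Using $2z_l-z_l^2\le1$ and (11), we obtain

$$\sum_lw_lp_lz_l^2\le\sum_lg_lu_l(2z_l-z_l^2)\le\mathbf g^\top\mathbf u=\mathbf w^\top\mathbf p.$$

This is (14) for $\mathbf p'=\mathbf z\circ\mathbf p$. Finally, the Cauchy–Schwarz inequality gives

$$(\mathbf w^\top\mathbf p')^2\le(\mathbf w^\top\mathbf p)\sum_lw_lp_lz_l^2\le(\mathbf w^\top\mathbf p)^2.$$

∎

### B. Proof of Theorem 2

We apply the exchange argument of [9], [10] to $\mathbf H$. For $\mathbf y>\mathbf 0$, put $h_{li}=K\sum_{k:\sigma(k)=i}H_{lk}y_k$. Since $\mathbf H$ is symmetric with zero diagonal, moving user $l$ to sub-band $i$ changes $\mathbf y^\top\mathbf H^\sigma\mathbf y$ by

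$$2y_l\big(h_{li}-(\mathbf H^\sigma\mathbf y)_l\big). \tag{21}$$

The average of $h_{li}$ over $i$ is $(\mathbf{Hy})_l$. Thus any $\sigma$ that minimizes $\mathbf y^\top\mathbf H^\sigma\mathbf y$ satisfies $\mathbf H^\sigma\mathbf y\le\mathbf{Hy}$.

Take $\mathbf y=\sqrt{\mathbf g}$. By (13), $(\mathbf H^\sigma+\operatorname{diag}(\mathbf d))\mathbf y\le\mathbf y$. Subinvariance shows that Lemma 1 applies with $\lambda=1$. ∎

### C. Proofs of Corollaries 1 and 2

For Corollary 1, the $1\times1$ case is trivial. Otherwise, let $\mathbf F$ be $\mathbf M$ with $\delta>0$ added to each off-diagonal entry. Take $\mathbf v=\mathbf n=\mathbf w=\mathbf 1$ and $\boldsymbol\gamma=\mathbf 1/(\rho(\mathbf F)+\delta)$. By Theorem 2, $\boldsymbol\gamma$ is achieved under some $\sigma$, so

$$\rho(\mathbf M^\sigma)\le\rho(\mathbf F^\sigma)<\rho(\mathbf F)+\delta.$$

There are finitely many assignments. Letting $\delta\to0$ therefore gives one with $\rho(\mathbf M^\sigma)\le\rho(\mathbf M)$, which is the claim.

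For sharpness, take $\mathbf M=\mathbf{11}^\top-\mathbf I$, whose spectral radius is $L-1$. Some class has spectral radius at least $L/K-1$, and the ratio tends to $1/K$ as $L\to\infty$.

For Corollary 2, consider the assignments under which $\boldsymbol\gamma$ can be achieved, and let $\mathbf p^\sigma$ be the smallest power vector for each. Suppose that the convex hull of these vectors misses $\{\mathbf x:\mathbf x\le\mathbf p\}$. Strict separation gives a nonzero $\mathbf w\ge\mathbf 0$ with $\mathbf w^\top\mathbf p^\sigma>\mathbf w^\top\mathbf p$ for all of them, contradicting Theorem 2.

By Carathéodory's theorem, a convex combination of at most $L+1$ of the vectors $\mathbf p^\sigma$ is thus bounded by $\mathbf p$. Since $q_l^\sigma(\mathbf p^\sigma)=p_l^\sigma/\gamma_l$, the same combination of interference temperatures is bounded by $\mathbf q$. As $\boldsymbol\gamma\in\mathcal R$, the pair $(\mathbf p,\mathbf q)$ satisfies (2), and so do the averages. ∎

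### D. Proof of Lemma 2

Let $\sigma$ be any assignment, and write $\mathbf z=\mathbf z(\sigma)$. Let $\sigma'$ be obtained by moving user $l$ to sub-band $i$.

For $k\ne l$, the only entry of column $k$ of $\mathbf A^\sigma$ that can change is the one in row $l$. Hence

$$g_k\big(o_k(\sigma')-o_k(\sigma)\big)=g_l\big(A^{\sigma'}_{lk}-A^\sigma_{lk}\big).$$

The exponential function lies above its tangents, so

$$\lambda g_k\big(z_k(\sigma')-z_k\big)\ge-g_l\big(A^{\sigma'}_{lk}-A^\sigma_{lk}\big)z_k.$$

Because $A_{ll}=0$, the right-hand sides sum over $k\ne l$ to $g_l\big((\mathbf A^\sigma\mathbf z)_l-a_{li}\big)$. For the same reason, $o_l(\sigma')=o_{li}$. Adding the term $k=l$ yields

$$\Psi(\sigma')-\Psi(\sigma)\ge g_l\Big[\big((\mathbf A^\sigma\mathbf z)_l-\lambda z_l\big)-\big(a_{li}-\lambda e^{-o_{li}/\lambda}\big)\Big]. \tag{22}$$

The average of $a_{li}$ over $i$ is $(\mathbf{Az})_l$, which is at most $r_l$ since $\mathbf z\le\mathbf 1$. The average of $o_{li}$ is $\kappa_l$. By Jensen's inequality,

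$$\min_i\big(a_{li}-\lambda e^{-o_{li}/\lambda}\big)\le r_l-\lambda e^{-\kappa_l/\lambda}. \tag{23}$$

If $\sigma$ maximizes $\Psi$, the left-hand side of (22) is nonpositive for all $l$ and $i$. Combining this with (23) gives (17). ∎

### E. Proofs of Theorems 3 and 4

For Theorem 3, let $\mathbf g>\mathbf 0$ be the Perron left eigenvector of $\mathbf A$. Then $\kappa_l=\rho(\mathbf A)=\lambda\ln\lambda$, so $\lambda e^{-\kappa_l/\lambda}=1$. The right-hand side of (17) equals $r_l-1=-u_l$. Thus (9) holds with $\mathbf z\le\mathbf 1$, and we take $\mathbf p'=\mathbf z\circ\mathbf p$.

For Theorem 4, let $\boldsymbol\nu>\mathbf 0$ be the stationary distribution of the irreducible stochastic matrix $\operatorname{diag}(\mathbf r)^{-1}\mathbf A$. Take $g_l=\nu_l/r_l$, which corresponds to the weighting in the proof of Ball's lemma. Then $\mathbf A^\top\mathbf g=\boldsymbol\nu$, so $\kappa_l=r_l$.

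The function

$$f(t)=\mu e^{-t/\mu}-t-\mu(1-t)$$

is convex and vanishes at zero. By (18), $f(r_{\min})\ge0$. Since $r_{\min}>0$, it follows that $f(r_l)\ge0$ for every $l$. Lemma 2 with $\lambda=\mu$ now gives $\mathbf A^\sigma\mathbf z-\mu\mathbf z\le-\mu\mathbf u$. With $\mathbf z'=\mathbf z/\mu$, this becomes

$$\mathbf A^\sigma\mathbf z'+\mathbf u\le\mu\mathbf z'\le\mathbf 1.$$

By (8) and (9), $\mathbf p'=\mathbf z'\circ\mathbf p$ has all the required properties.

Finally, (18) is strict at $\mu=2$, because $2e^{-t/2}>2-t$ for $t>0$. At $r_{\min}=1$, it reads $\mu e^{-1/\mu}\ge1$, which is strict for $\mu>\lambda_0$. The last two claims follow by continuity. ∎

### F. Proof of Theorem 1

If $\boldsymbol\gamma\in\mathcal R$, then $\mathbf p(\boldsymbol\gamma)$ satisfies (2). The three upper bounds therefore follow from Theorem 2 with Remark 1, from Theorem 3, and from Theorem 4.

For the lower bounds, let $m=\lceil K/2\rceil$, $L=2m+1$ and $0<r<1$. Set $F_{lk}=r/m$ when $k-l\in\{1,\ldots,m\}$ modulo $L$, and set $F_{lk}=0$ otherwise. Take $\mathbf v=\mathbf n=\boldsymbol\gamma=\mathbf 1$. Then $\rho(\mathbf F)=r$ and $p_l=q_l=1/(1-r)$ for all $l$.

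Since $L>K$, every assignment puts two users on the same sub-band. In each pair of users, one interferes with the other. Hence $F^\sigma_{lk}=\theta r$ for some $l\ne k$.

Suppose that $\mathbf p'$ achieves $\mathbf 1/c$ under $\sigma$. Noise alone forces $\mathbf p'\ge\mathbf 1/c$. Consequently,

$$q^\sigma_l(\mathbf p')\ge1+\frac{\theta r}c,\qquad p'_l\ge\frac1c+\frac{\theta r}{c^2}. \tag{24}$$

We now impose three sets of constraints, each of which is met with equality on the shared band.

*A total power budget of $L/(1-r)$.* Since $\mathbf p'\ge\mathbf 1/c$, we need $c\ge1-r$. Letting $r\to0$ gives $c_{\rm one}\ge1$.

*Individual power budgets of $1/(1-r)$.* By (24), we need

$$\frac1c+\frac{\theta r}{c^2}\le\frac1{1-r}. \tag{25}$$

Choose $r=(\sqrt\theta-1)/(2\sqrt\theta-1)$. Then (25) holds with equality at $c=\theta/(2\sqrt\theta-1)$, and its left-hand side is strictly decreasing in $c$. This proves the lower bound on $c_{\rm pow}$. The bound exceeds 1 because $(\sqrt\theta-1)^2>0$. For $\theta=2$ and small $r$, (25) instead gives $c\ge1+r-O(r^2)$, as stated in Remark 2.

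*Interference temperature limits of $1/(1-r)$ at all receivers.* By (24), we need $c\ge\theta(1-r)$. Letting $r\to0$ gives $c_{\rm all}\ge\theta$. ∎

### G. Proof of Theorem 5

*Algorithm 1.* By (13), the symmetric nonnegative matrix $\mathbf H+\operatorname{diag}(\mathbf d)$ has spectral radius 1. Hence $\|\mathbf y\|_2^2\le L/\epsilon^2$. The Neumann series also gives $y_l\ge1/(1+\epsilon)\ge1/2$. For every $\sigma$,

$$0\le\mathbf y^\top\mathbf H^\sigma\mathbf y\le K\,\mathbf y^\top\mathbf{Hy}\le KL/\epsilon^2.$$

The chosen sub-band has $h_{li}\le(\mathbf{Hy})_l$. By (21), each move therefore lowers $\mathbf y^\top\mathbf H^\sigma\mathbf y$ by more than $2y_l\ge1$. This bounds the number of moves. On termination,

$$(\mathbf H^\sigma+\operatorname{diag}(\mathbf d))\mathbf y\le(\mathbf H+\operatorname{diag}(\mathbf d))\mathbf y+\mathbf 1=(1+\epsilon)\mathbf y.$$

Lemma 1 then applies with $\lambda=1+\epsilon$.

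*Algorithm 2.* From $(1+\epsilon)\mathbf g=\mathbf A^\top\mathbf g+\mathbf 1$ and $\mathbf{A1}\le\mathbf 1$, we get

$$g_l\ge\frac1{1+\epsilon},\qquad\kappa_l\le1+\epsilon,\qquad\mathbf 1^\top\mathbf g\le\frac L\epsilon.$$

It follows that $\lambda e^{-\kappa_l/\lambda}\ge(1+\epsilon)\lambda_0e^{-1/\lambda_0}=1+\epsilon$. The right-hand side of (23) is thus at most $-u_l-\epsilon$.

A user that misses its target has $(\mathbf A^\sigma\mathbf z)_l-\lambda z_l>-u_l$. By (22), its move increases $\Psi$ by more than $\epsilon g_l\ge\epsilon/(1+\epsilon)$. Since $0<\Psi\le\lambda L/\epsilon$, the number of moves is at most

$$\frac{\lambda_0(1+\epsilon)^2L}{\epsilon^2}<\frac{8L}{\epsilon^2}.$$

On termination, (9) holds with $\mathbf z\le\mathbf 1$. ∎
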